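\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bP}{\mathbf{Pr}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\lle}{\preccurlyeq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{propn}{Proposition}
\newtheorem{cor}[propn]{Corollary}

\begin{document}

\begin{center}
{\large Counting binary sequences by their peak sidelobe level}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mercer showed that the proportion of binary sequences of length $n$ with
peak sidelobe level above $\sqrt{2n\psi}$ is at most $2n/(\psi e^\psi)$.
Kasugai recently found the limiting distribution of the peak sidelobe
level, and also proved that some sequences attain level $O(\sqrt n)$.
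We give an asymptotic formula for the logarithm of the proportion of
sequences with level at most $\sqrt{2n\psi}$. It holds for all $\psi$
between a large constant and a small constant times $n$, and its relative
error is exponentially small in $\psi$. In particular, if $\lam$ is a
sufficiently large constant and $n$ is large, then the number of sequences
with level at most $\lam\sqrt n$ is
$2^n\exp\big(-(\sqrt{8/\pi}+O(\lam^{-2}))\lam^{-3}e^{-\lam^2/2}n\big)$.
\end{abstract}

Let $\cB_n=\{+1,-1\}^n$ be the set of {\bf binary sequences} of
{\bf length} $n$. The nontrivial aperiodic {\bf autocorrelations} of
$A=(a_1,\ldots,a_n)\in\cB_n$ are
$$
c_k=\sum_{t=k+1}^n a_ta_{t-k}\qquad(1\le k\le n-1),
$$
and the {\bf peak sidelobe level} of $A$ is $\mu(A)=\max_k|c_k|$.
Sequences with small $\mu(A)$ are useful in radar and synchronization
(see \cite{JY} for background). Our question is how many of them there are.

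Choose $A$ uniformly from $\cB_n$, so that probabilities are proportions.
Then $c_{n-k}$ is distributed as a sum $S_k$ of $k$ independent random
signs. The expected number of autocorrelations larger than $\sqrt{2n\psi}$
in absolute value is therefore
$$
\Lambda=\sum_{k=1}^{n-1}\bP\big[|S_k|>\sqrt{2n\psi}\big].
$$
If the $c_k$ were independent and $\psi$ were large, the probability that
$\mu(A)\le\sqrt{2n\psi}$ would have logarithm close to $-\Lambda$.

After work of Moon \& Moser \cite{MM} and Alon, Litsyn \& Shpunt
\cite{ALS}, Schmidt \cite{Sch14} proved that $\mu(A)/\sqrt{2n\log n}$ tends
to 1 in probability. (Logarithms are natural.) Mercer \cite{Mer} then gave
the bound
\begin{equation}\label{Mercer}
\bP\big[\mu(A)>\sqrt{2n\psi}\big]\le\frac{2n}{\psi e^\psi},
\end{equation}
which tends to 0 for $\psi=\log n-(1-\eps)\log\log n$ and is trivial for
$\psi\le\log n-\log\log n$.

The closest earlier results are two theorems of Kasugai \cite{Kas} from
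2026. One says that
$\mu(A)^2/2n-\log n+\frac32\log\log n+\frac12\log\pi$ has a Gumbel limit
law. (See \cite{XW} for related limits in time series.) This settles our
question when $\psi=\log n-\frac32\log\log n+O(1)$. The other, proved with
maximal-length sequences, says that for every large $n$ some $A\in\cB_n$
has $\mu(A)<\sqrt n$. Neither determines the number of sequences at the
levels in between, where the proportion can be exponentially small. There,
the independence of the $c_k$ with $k\ge n/2$, used in \cite{ALS}, bounds
the proportion above by roughly $\exp(-ne^{-2\psi})$, whereas $\Lambda$ is
roughly $ne^{-\psi}$.

We prove that the prediction from independence is correct, as an upper and
a lower bound, down to a large constant multiple of $\sqrt n$.

\begin{propn}
There are absolute constants $\psi_0,\delta>0$ such that if
$\psi_0\le\psi\le\delta n$, then
$$
\exp\big(-(1+e^{-\delta\psi})\Lambda\big)
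\le\bP\big[\mu(A)\le\sqrt{2n\psi}\big]
\le\exp\big(-(1-e^{-\delta\psi})\Lambda\big).
$$
\end{propn}

\begin{cor}
For large $n$, uniformly in $\psi_0\le\psi\le n^{1/5}$, we have
$$
-\log\bP\big[\mu(A)\le\sqrt{2n\psi}\big]
=\big(1+O(1/\psi)\big)\frac{n}{\sqrt\pi\,\psi^{3/2}e^\psi}.
$$
\end{cor}

When the right side tends to 0, it is asymptotic to the probability in
(\ref{Mercer}), so that bound is too large by a factor asymptotic to
$2\sqrt{\pi\psi}$. When the right side tends to a positive constant, we
recover the Gumbel law. The main new content is the case where it tends to
infinity, as in the next two corollaries.

\begin{cor}
Fix $0<\alpha<1$. As $n\to\infty$, the proportion of sequences $A\in\cB_n$
with $\mu(A)\le\sqrt{2\alpha n\log n}$ is
$$
\exp\Big(-(1+o(1))\frac{n^{1-\alpha}}{\sqrt\pi\,(\alpha\log n)^{3/2}}\Big).
$$
\end{cor}

\begin{cor}
Fix $\lam\ge\sqrt{2\psi_0}$. For all sufficiently large $n$, the number of
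sequences $A\in\cB_n$ with $\mu(A)\le\lam\sqrt n$ is
$$
2^n\exp\Big(-\big(\sqrt{8/\pi}+O(\lam^{-2})\big)\lam^{-3}e^{-\lam^2/2}\,n\Big),
$$
where the implied constant is absolute.
\end{cor}

Thus for every $\eps\in(0,1)$ and all large $n$, at least $(2-\eps)^n$
sequences have peak sidelobe level $O_\eps(\sqrt n)$. We do not compute
$\psi_0$, and we do not improve Kasugai's bound on the minimum of $\mu(A)$.

The idea is to steer each autocorrelation separately by a drift that keeps
it small. We use a discrete version of F\"ollmer's drift, whose connection
with entropy is developed in \cite{BD,Leh}. Convexity shows that no
distribution on sequences can do the same job at a much smaller cost in
entropy (Fact 4). Conversely, applying all the drifts at once nearly does
the job (Fact 7), and the remaining errors can be removed cheaply (Fact 8).
The removal rests on a repeated truncation (Fact 5), in the spirit of
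de Leeuw, Kahane \& Katznelson \cite{dLKK} and Lyubarskii \& Vershynin
\cite{LV}.

\medskip
{\bf Notation and standard tools:}

Throughout, $\psi$ is sufficiently large, $G$ is a standard normal variable,
and
\begin{gather*}
\lam=\sqrt{2\psi},\qquad p=e^{-\psi},\qquad
H=-\log\bP[\mu(A)\le\lam\sqrt n],\\
M=M(\lam)=\int_0^1\bP\big[\sqrt s\,|G|>\lam\big]\,ds .
\end{gather*}
We have $|M'(\lam)|\le p$, and the usual normal tail estimate gives
\begin{equation}\label{M}
M=\sqrt{8/\pi}\,\lam^{-3}p\,\big(1+O(\lam^{-2})\big).
\end{equation}
Cram\'er's theorem \cite[Chapter VIII]{Pet} gives
$\bP[|S_k|>y\sqrt k]=\bP[|G|>y](1+O(y^3/\sqrt k))$ for $1\le y\le k^{1/6}$.
Using this for $k\ge n/2$, and the Chernoff bound $2p^2$ for $k<n/2$, we get
\begin{equation}\label{LM}
\Lambda=nM\big(1+O(\lam^3n^{-1/2}+\lam^3p)\big)\qquad(\psi\le n^{1/5}).
\end{equation}

Until the end of the proof of Fact 8, we assume that
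\begin{equation}\label{range}
p\ge n^{-11/10}.
\end{equation}
Put $B=p^{-\kappa}$ and $L=\lceil B^{C_0}\rceil$. The constant $C_0\ge4$ is
chosen in Fact 1, and then $\kappa>0$ is chosen to be a small constant.
Implied constants may depend on these, and on fixed orders of moments and
derivatives. We write $X\lle Y$ if $|X|=O(L^CY)$ for an absolute exponent
$C$ that does {\it not} depend on $\kappa$ or on the order $q$ of any moment
involved. Only finitely many such exponents occur. So by the choice of
$\kappa$, each factor $L^C$ is at most $p^{-1/1000}$. Also $\lam\le B$.

Let $P=4n$. We pad vectors with zeros and regard them as functions on
$\mathbb Z/P$, with unitary Fourier transform $\hat v$. We write $|v|$ for
the Euclidean norm, $|v|_\infty$ for the maximum norm, and
$$
|v|_q=\Big(\frac1P\sum_k|v_k|^q\Big)^{1/q},\qquad
\|v\|_q=\big(\bE|v|_q^q\big)^{1/q}.
$$
For a random scalar, $\|\cdot\|_q$ is the usual $L^q$ norm. Moment orders
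$q$ are at least~2. The map $\clip_t$ replaces each coordinate by the
nearest point of $[-t,t]$.

For a matrix $W$ with at most $P$ rows, $|W|_q$ and $\|W\|_q$ are the above
norms of its vector of singular values, and $R_q(W)$ is the norm
$\|\cdot\|_q$ of its vector of row lengths. Then $R_q(W)\le\|W\|_q$ and
$\|WK\|_q\le\|W\|_{2q}\|K\|_{2q}$. If $K_{>T}$ is the part of the singular
value decomposition of $K$ above $T$, then for $m\ge1$,
\begin{equation}\label{prod}
R_q(WK)\le TR_q(W)+\|WK_{>T}\|_q,\qquad
\|K_{>T}\|_q\le T^{1-m}\|K\|_{mq}^m .
\end{equation}

For real $v$ supported on an interval of length at most $2n$, put
$$
x(v)_k=n^{-1/2}\sum_tv_tv_{t-k},\qquad
(J_v)_{k,t}=n^{-1/2}(v_{t-k}+v_{t+k})\qquad(1\le k<2n).
$$
Then $x(v+d)=x(v)+J_vd+x(d)$, and $x(v)$ is the restriction of an even
function on $\mathbb Z/P$ with Fourier transform $2|\hat v|^2$. The
$P\times P$ matrices $n^{-1/2}(v_{t\pm k})$ have singular values
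$2|\hat v(\theta)|$, so $|J_v|_q\le4|\hat v|_q$. By Parseval and
Cauchy--Schwarz,
\begin{equation}\label{mult}
|\widehat{\chi v}|_\infty
=O\big(|\chi|_\infty+P\max_k|\chi_{k+1}-\chi_k|\big)\,|\hat v|_\infty .
\end{equation}

We use two known moment inequalities. If $f$ is a scalar function of
independent variables, and $o_i$ is the largest change in $f$ obtainable by
altering the $i$th variable alone, then \cite[Theorem 2]{BBLM}
\begin{equation}\label{ES}
\|f-\bE f\|_q=O\Big(\Big\|\big(\textstyle\sum_io_i^2\big)^{1/2}\Big\|_q\Big).
\end{equation}
If $f$ is a locally Lipschitz vector function of a standard Gaussian vector,
with Jacobian $Df$, then the Maurey--Pisier inequality \cite{Pis}, applied
to each coordinate, gives
\begin{equation}\label{GP}
\|f-\bE f\|_q=O\big(R_q(Df)\big).
\end{equation}

\medskip
{\bf Definition of the drifts:}

Fix a smooth even convex function $V$ that vanishes on $[-\lam,\lam]$,
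equals $B(|y|-\lam)-1$ for $|y|\ge\lam+2/B$, and has $V^{(r)}=O(B^r)$ for
$r\ge1$. For $0\le s\le1$ let
$$
F(s,y)=-\log\bE e^{-V(y+\sqrt sG)},\qquad
w(s,y)=2\cosh(\lam y)\,e^{\lam^2s/2-\lam^2}.
$$
In the variable $y$, the function $F$ is even, and it is convex because a
convolution of log-concave functions is log-concave. Moreover
\begin{equation}\label{F}
F_s=\tfrac12F_{yy}-\tfrac12F_y^2,\qquad |F_y|\le B,\qquad
\partial_y^rF=O\big(B^r\min(1,w)\big)\quad(r\ge1).
\end{equation}
To see the last bound, write $\partial_y^rF$ as a polynomial in expectations
of products of derivatives of $V$, under the law of $y+\sqrt sG$ reweighted
by $e^{-V}$. These derivatives vanish on $[-\lam,\lam]$. The complement of
that interval has probability at most $w$, and reweighting only lowers it.

Let $a_1,\ldots,a_n$ be independent, identically distributed, symmetric
variables in $[-1,1]$. Split $\{1,\ldots,n\}$ into consecutive blocks
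$I_1,\ldots,I_L$ of length at most $2n/L$. For $1\le k<n$ put
$$
X_{k,j}=n^{-1/2}\sum_{t\in I_j}a_ta_{t-k},\quad
\tau_{k,j}=\frac{\#\{t\in I_j:t>k\}}n,\quad
s_{k,j}=\sum_{i>j}\tau_{k,i}.
$$
Starting from $Y_{k,0}=0$, define
$$
g_{k,j}=F_y(s_{k,j-1},Y_{k,j-1}),\qquad
Y_{k,j}=Y_{k,j-1}+X_{k,j}-\tau_{k,j}g_{k,j}.
$$
We write $X_j,\tau_j,g_j$ for the corresponding vectors indexed by $k$, and
put
$$
Y_k=Y_{k,L}=x(a)_k-\sum_j\tau_{k,j}g_{k,j},\qquad \gamma_k=V'(Y_k),\qquad
Q=\sum_{k,j}\tau_{k,j}\bE g_{k,j}^2 .
$$
The substitution $a_t\mapsto(-1)^{\lfloor t/k\rfloor}a_t$ negates every
$X_{k,j}$. So $Y_k$, $\gamma_k$ and $g_{k,j}$ are symmetric random
variables, even given all the $|a_t|$. When the $a_t$ are signs, let
$\gamma_{k,j}$ be the conditional expectation of $\gamma_k$ given the first
$j$ blocks. In that case the $X_{k,i}$ with $i>j$ are jointly independent of
those blocks, so $\gamma_{k,j}$ is a function of $X_{k,1},\ldots,X_{k,j}$.

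\medskip
{\bf Fact 1.} We have $\bE w(s_{k,j},Y_{k,j})\le2p$,
$\bE e^{V(Y_k)}=O(1)$, and
\begin{equation}\label{value}
\sum_k\bE V(Y_k)+\tfrac12Q\le nM+O(np/B).
\end{equation}
If the $a_t$ are signs, then (\ref{value}) holds with equality, and
$\bE|\gamma_{k,j}-g_{k,j}|=O(p/B^2)$.

{\bf Proof of Fact 1.} Fix $k$, condition on the first $j-1$ blocks, and
drop the subscripts. Then $\bE X=0$,
$\bE e^{\theta X}\le e^{\theta^2\tau/2}$, and $\bE X^2\le\tau$, with equality
in the last bound for signs. Since $F_y$ is odd and $0\le\tau F_{yy}\le1$,
we have $|y-\tau F_y|\le|y|$. Hence $w(s_{k,j},Y_{k,j})$ is a
supermartingale in $j$, which gives the first claim.

Let $\Psi$ be $F$, $F_y$ or $e^F$. By Taylor's theorem, the expected change
in $\Psi(s,Y)$ during step $j$ is
$$
\tau\big(-\Psi_s-F_y\Psi_y+\tfrac12\Psi_{yy}\big)
-\tfrac12\Psi_{yy}(\tau-\bE X^2)+O(B^CL^{-3/2}w^*),
$$
where $C$ is absolute, $w^*=w$ in the first two cases, and $w^*=e^F$ in the
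third. Here we used (\ref{F}), and that $w^*$ changes by a factor
$O(e^{B|X|})$ during the step. By (\ref{F}), the first bracket equals
$-\frac12F_y^2$, $0$ and $0$ in the three cases. Choose $C_0$ so that
$B^{C+2}L^{-1/2}\le B^{-2}$, and sum over $j$.

Since $e^F$ and $F$ are convex in $y$, we get $\bE e^{V(Y_k)}=O(1)$ and
$$
\bE V(Y_k)+\tfrac12\sum_j\tau_{k,j}\bE g_{k,j}^2\le F(1-k/n,0)+O(p/B^2),
$$
with equality for signs. The density of $\sqrt sG$ outside $[-\lam,\lam]$ is
at most $p$, so $F(s,0)=\bP[\sqrt s|G|>\lam]+O(p/B)$. Summing over $k$ gives
(\ref{value}). For signs, the case $\Psi=F_y$ gives
$\bE|\gamma_{k,j}-F_y(s_{k,j},Y_{k,j})|=O(p/B^2)$. Finally, by (\ref{F}), a
single step changes $F_y$ by $O(B^2L^{-1/2}p)$ in mean absolute value. This
proves the last claim.

\medskip
Let $\bE_i$ denote averaging over $a_i$ alone, and let $\Delta_i=1-\bE_i$.

{\bf Fact 2.} For bounded complex functions $u_1,\ldots,u_n$ of $a$,
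\begin{align*}
\Big\|\sum_ia_iu_i\Big\|_2\le{}&\Big(\sum_i\|u_i\|_2^2\Big)^{1/2}
+\Big\|\sum_i|\Delta_iu_i|\Big\|_2\\
&+\Big(\sum_{i\ne l}\bE\big[|\Delta_l\bE_iu_i|\,|\Delta_i\bE_lu_l|\big]\Big)^{1/2}.
\end{align*}

{\bf Proof of Fact 2.} The middle term accounts for replacing $u_i$ by
$U_i=\bE_iu_i$. Now expand $\bE|\sum a_iU_i|^2$. For $i\ne l$ we have
$\bE[a_ia_lU_i\overline{U_l}]
=\bE[a_ia_l(\Delta_lU_i)(\Delta_i\overline{U_l})]$, because each discarded
term is $a_i$ or $a_l$ times a variable independent of it.

\medskip
The drifts are negligible for most $k$. To express this, put
$$
\omega_k=\sum_{j=0}^L\frac{w(s_{k,j},Y_{k,j})}{1+w(s_{k,j},Y_{k,j})},
\qquad\Omega=\sum_k\omega_k,
$$
so that $\omega_k\lle1$ and $\bE\omega_k\lle p$. Call a vector $\phi$
{\bf admissible} if each $\phi_k$ is a smooth complex function of
$X_{k,1},\ldots,X_{k,L}$, and $\phi_k$ and its partial derivatives of order
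at most 2 are $\lle\omega_k$. We write $\partial_j$ for
$\partial/\partial X_{k,j}$.

Differentiating the recursion shows that the first derivatives of $Y_{k,j}$
lie in $[0,1]$ and that those of orders 2 and 3 are $\lle1$. So by
(\ref{F}), the vectors $\omega$, $\gamma$, $g_j$ and $\partial_ig_j$ are
admissible. For signs, so is $(\gamma_{k,j})_k$, by the supermartingale
property of $w$.

Altering one $a_i$ moves $(X_{k,j})_j$ by at most $4/\sqrt n$ in $\ell^1$,
and hence changes $\omega_k$ by a factor of at most 2. For admissible $\phi$
we also have
\begin{equation}\label{der}
\frac{\partial\phi_k}{\partial a_i}\lle\frac{\omega_k}{\sqrt n},\qquad
\frac{\partial^2\phi_k}{\partial a_i\partial a_l}
\lle\frac{\omega_k}n+\frac{\omega_k}{\sqrt n}1_{|i-l|=k}.
\end{equation}

{\bf Fact 3.} Let $\phi$ be admissible and let $q$ be fixed. Then:

(a) $\|\Omega\|_q\lle np^{0.9}$.

(b) $\|\hat\phi-\bE\hat\phi\|_q\lle p^{0.45}$.

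(c) If $k\mapsto i(k)$ is injective on some set of indices, then, summing
over that set,
$\|\sum_k\phi_ka_{i(k)}\|_2\le(\sum_k\|\phi_k\|_2^2)^{1/2}
+O(L^C\sqrt n\,p^{0.9})$.

{\bf Proof of Fact 3.} Let $f=\sum_k\zeta^k\phi_k$ with $|\zeta|=1$. By
(\ref{der}), we have $o_i\lle|\partial f/\partial a_i|+\Omega/n$. Since
$\Omega\lle n$, inequality (\ref{ES}) gives
\begin{equation}\label{conc}
\|f-\bE f\|_q\lle\big\||\nabla f|\big\|_q+\|\Omega\|_q^{1/2},\qquad
\nabla f=\sum_j(DX_j)^T(\zeta^k\partial_j\phi_k)_k .
\end{equation}
Here $(DX_j)_{k,t}=n^{-1/2}(a_{t-k}1_{t\in I_j}+a^j_{t+k})$, where
$a^j=a1_{I_j}$. The Fourier coefficients of $a$ and $a^j$ are uniformly
subgaussian. So the operator norm of $DX_j$ has $L^{2q}$ norm
$O(\sqrt{\log n})$. Taking $f=\Omega$ gives
$\|\Omega\|_q\lle np+\sqrt{\log n}\,\|\Omega\|_q^{1/2}$, and so
$\|\Omega\|_q\lle np+\log n$. This proves (a), since $np^{0.9}\ge n^{0.01}$
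by (\ref{range}).

For (b), Parseval's identity gives
$$
|\nabla\hat\phi(\theta)|^2\lle\sum_j\frac1P\sum_{\theta'}
|\widehat{\partial_j\phi}(\theta+\theta')|^2
\big(|\hat a(\theta')|^2+|\widehat{a^j}(\theta')|^2\big).
$$
By Young's inequality, the norm $|\cdot|_{q/2}$ of the $j$th term, as a
function of $\theta$, is at most
$|\partial_j\phi|_2^2(|\hat a|_q^2+|\widehat{a^j}|_q^2)$. Also
$|\partial_j\phi|_2^2\lle\Omega/n$. Now (b) follows from (a), H\"older's
inequality and (\ref{conc}).

For (c), apply Fact 2. Both $\Delta_i\phi_k$ and $\Delta_l\bE_i\phi_k$ are
$\lle\omega_k/\sqrt n$, so the last two terms there are
$\lle\|\Omega\|_2/\sqrt n$.

\medskip
We can now bound the number of sequences from above.

{\bf Fact 4.} $H\ge nM-O(np/B)$.

{\bf Proof of Fact 4.} We may assume $H\le np$. Let $a'$ be uniform among
the sequences with $\mu(a')\le\lam\sqrt n$, and let
$m_t=\bE[a'_t\mid a'_1,\ldots,a'_{t-1}]$. The chain rule for entropy and
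Pinsker's inequality give $\sum_t\bE m_t^2\le2H$.

Let $a$ be uniform in $\cB_n$. We generate $a'$ from left to right: using
fresh randomness, set $a'_t$ equal to the sign of $m_t$ with probability
$|m_t|$, and equal to $a_t$ otherwise. Put $d=a'-a$. Given all of $a$ and
$a'_1,\ldots,a'_{t-1}$, the mean of $d_t$ is $m_t-|m_t|a_t$. Also
$\bE|d|^2\le4\sum_t\bE|m_t|=O(n\sqrt p)$.

By convexity,
$$
0=V(x(a')_k)\ge V(Y_k)+\gamma_k\Big(\sum_j\tau_{k,j}g_{k,j}+(J_ad)_k+x(d)_k\Big).
$$
By Fact 1, both $\bE\gamma_kg_{k,j}=\bE\gamma_{k,j}g_{k,j}$ and
$\bE\gamma_{k,j}^2$ equal $\bE g_{k,j}^2+O(p/B)$. Summing over $k$ and using
equality in (\ref{value}), we get
\begin{equation}\label{dual}
nM+\tfrac12Q\le|\bE\langle\gamma,J_ad\rangle|
+|\bE\langle\gamma,x(d)\rangle|+O(np/B).
\end{equation}

The first expectation is
$$
n^{-1/2}\sum_{t,k}\bE\big[(m_t-|m_t|a_t)\gamma_k(a_{t-k}+a_{t+k})\big].
$$
Since $m_t$ does not depend on $a_t,\ldots,a_n$, we may replace $\gamma_k$
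by $\Delta_t\gamma_k$ in the terms containing $|m_t|a_t$, and by
$\Delta_{t+k}\gamma_k$ in the terms $m_t\gamma_ka_{t+k}$. These terms
contribute $\lle\sum_t\bE[|m_t|\Omega]/n\lle np^{1.4}$. In the remaining
terms $m_t\gamma_ka_{t-k}$, we may replace $\gamma_k$ by $\gamma_{k,j}$,
where $t\in I_j$. Cauchy--Schwarz and Fact 3(c) then give
\begin{align*}
|\bE\langle\gamma,J_ad\rangle|
&\le\sqrt{2H}\Big(\sum_{k,j}\tau_{k,j}\bE\gamma_{k,j}^2\Big)^{1/2}
+O(L^Cnp^{1.4})\\
&\le H+\tfrac12Q+O(np/B).
\end{align*}

The second expectation is
$n^{-1/2}\sum_t\bE[(m_t-|m_t|a_t)\sum_k\gamma_kd_{t-k}]$. By
Cauchy--Schwarz, Parseval and H\"older, it is
$O(\sqrt{nH}\,\|\hat\gamma\|_6\|\hat d\|_3)$. We have
$\|\hat\gamma\|_6\lle p^{0.45}$ by Fact 3(b), and $\|\hat d\|_2=O(p^{1/4})$.
The bound on $\mu(a')$ and Parseval give $|\widehat{a'}|_4^4=O(\lam^2)$, so
$\|\hat d\|_4\lle1$. Hence
$\|\hat d\|_3\le\|\hat d\|_2^{1/3}\|\hat d\|_4^{2/3}\lle p^{1/12}$, and the
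second expectation is $\lle np^{31/30}$. Substituting both bounds in
(\ref{dual}) proves the fact.

\medskip
In the other direction, our construction will make errors that are small in
every fixed moment. Their maximum need not be small, because $p$ may stay
fixed as $n$ grows. The next fact splits such an error into a uniformly
small part and a part with a very small Fourier transform.

{\bf Fact 5.} For each integer $r\ge2$ there is a $q$ such that the following
holds for all $\eta>0$ that are small enough in terms of $r$. Let
$f(Z)\in\mathbb R^P$ be a locally Lipschitz function of a standard Gaussian
vector, with $f(SZ)=-f(Z)$ for some orthogonal matrix $S$. Suppose that
$\|f\|_q\le\eta^2$ and $\|Df\|_q\le\eta^{-r}$. Then there is a locally
Lipschitz function $\xi(Z)\in\mathbb R^P$ with
$$
|\hat\xi|_\infty\le\eta^r,\qquad
\bE(|f-\xi|_\infty-2\eta)_+\le\eta^r,\qquad\|D\xi\|_r\le\eta^r .
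$$

{\bf Proof of Fact 5.} We take $q$ large in terms of $r$. If
$P\le\eta^{-q/2}$, then $\xi=0$ works, since
$\bE(|f|_\infty-\eta)_+\le\eta^{1-q}P\eta^{2q}$. So assume
$\eta^{-1}<P^{2/q}$.

Let $U$ be the Hartley matrix, with entries
$P^{-1/2}(\cos+\sin)(2\pi kl/P)$. It is orthogonal, $U^2=I$, and
$|\hat v|_\infty\le|Uv|_\infty$ for real $v$. Put $t_0=\eta$ and
$t_j=2^{-j}\eta^r$ for $j\ge1$, and define
$$
z_0=f,\qquad z_{j+1}=U\big(z_j-\clip_{t_j}z_j\big).
$$
Each $z_j$ changes sign under $S$, so it has mean zero. Let $\nu_j$ be the
proportion of coordinates of $z_j$ larger than $t_j$ in absolute value.
Almost everywhere $Dz_{j+1}=W_jDf$, where $W_j=U\Pi_j\cdots U\Pi_0$ and
$\Pi_j$ projects onto those coordinates. Thus $W_j$ is a contraction of rank
at most $P\nu_j$, and its rows have length at most $\sqrt{2\nu_j}$.

Put $m_j=\|z_j\|_4$. Apply (\ref{GP}) and then (\ref{prod}), with fourth
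moments and $m=4$. Optimizing $T$ gives
\begin{equation}\label{rec}
m_{j+1}=O\big(\eta^{-r}R_4(W_j)^{3/4}\big)
=O\big(\eta^{-r}(\bE\nu_j^2)^{3/16}\big).
\end{equation}
Since $\bE\nu_0^2\le\bE\nu_0\le\eta^q$, we get $m_1\le\eta^{q/8}$.

For $j\ge1$ we use $\nu_j\le t_j^{-4}|z_j|_4^4$. The gradient of $|z_j|_4$
has length at most $P^{-1/4}$ times the operator norm of $Df$, and that norm
is at most $P^{1/q}|Df|_q$. By the scalar case of (\ref{GP}), the $L^8$ norm
of $|z_j|_4$ is at most $m_j+P^{-0.24}$. So (\ref{rec}) gives
$$
m_{j+1}=O\Big(2^{3j/2}\eta^{-5r/2}\big(m_j^{3/2}+P^{-0.36}\big)\Big).
$$
Let $\eps_j=\eta^{(q/10)(5/4)^j}$, and let $\ell\ge2$ be the least even
integer with $\eps_\ell\le P^{-0.3}$. Then $2^\ell=O(\log^4P)$, and induction
gives $m_j\le\max(\eps_j,P^{-0.3})$ for $1\le j\le\ell$.

We have $f=\sum_{j<\ell}U^j\clip_{t_j}z_j+z_\ell$. Let $\xi$ be the sum of
the terms with $j$ odd. Then $|U\xi|_\infty\le\eta^r$ and
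$|f-\xi|_\infty\le2\eta+|z_\ell|_\infty$, where
$\bE|z_\ell|_\infty\le P^{1/4}m_\ell\le P^{-1/20}\le\eta^r$. Finally,
$$
\|D\xi\|_r\le\sum_{j<\ell}\|W_j\|_{2r}\|Df\|_{2r}
\le\eta^{-r}\Big(\eta^{q/2r}+\sum_{1\le j<\ell}(m_j/t_j)^{2/r}\Big)\le\eta^r .
$$

\medskip
For $\beta>0$, define a norm on real vectors $(z_k)_{1\le k<2n}$ by
$$
N_\beta(z)=\min_\xi\Big(\max_{1\le k<2n}|z_k-\xi_k|+|\hat\xi|_\infty/\beta\Big),
$$
where $\xi$ ranges over the real even functions on $\mathbb Z/P$. This norm
is nonincreasing in $\beta$. We have $N_\beta(z)\le|z|_\infty$, with equality
if $\beta\le P^{-1/2}$.

If $I$ is an interval and $v\in[-1,1]^I$, a {\bf rounding} of $v$ is a vector
of independent signs indexed by $I$ with mean $v$.

{\bf Fact 6.} For each integer $r\ge2$ there is a $q$ such that the following
hold for all $\eta>0$ that are small enough in terms of $r$.

(a) If $f(Z)\in\mathbb R^{2n-1}$ is an integrable, locally Lipschitz function
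of a standard Gaussian vector, then
$$
\bE N_{\eta^r}(f-\bE f)=O\big(\eta^{-1}\|f-\bE f\|_q+\eta^r\|Df\|_q\big).
$$

(b) If $A$ is a rounding of a fixed $v\in[-1,1]^I$, where $|I|\le2n$, then
$$
\bE N_{\eta^r}\big(x(A)-x(v)\big)
=O\Big(\eta^{-1}\Big(\frac1n\sum_{t\in I}(1-v_t^2)\Big)^{1/2}
+\eta^r(|\hat v|_q+1)\Big).
$$

{\bf Proof of Fact 6.} For (a), extend $f$ evenly to $\mathbb Z/P$, with
zeros at $0$ and $2n$. Let $Z'$ be an independent copy of $Z$, and put
$T=4(\eta^{-2}\|f-\bE f\|_q+\eta^{r+1}\|Df\|_q)$. The function
$(f(Z)-f(Z'))/T$ changes sign when $Z$ and $Z'$ are swapped, and it satisfies
the hypotheses of Fact 5 with $r+1$ in place of $r$. Taking the even part of
$\xi$ shows that $\bE N_{\eta^r}(f(Z)-f(Z'))\le4\eta T$. Jensen's inequality
gives (a).

For (b), note that $\bE x(A)=x(v)$. By Jensen's inequality we may replace
$x(v)$ by $x(A')$, where $A'$ is an independent rounding. With $m=(A+A')/2$
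and $d=(A-A')/2$, we have $x(A)-x(A')=2J_md$. Given $m$, the nonzero entries
of $d$ are independent uniform signs. By Jensen's inequality again, we may
replace them by standard normal variables at the cost of a factor
$\sqrt{\pi/2}$. Apply (a) to the resulting linear map. Its rows have length
$O(|d|/\sqrt n)$, and its norm $|\cdot|_q$ is $O(|\hat m|_q)$. To finish, use
$\bE|d|^2=\frac12\sum(1-v_t^2)$ and $\|\hat m\|_q\le|\hat v|_q+O(1)$.

\medskip
In Facts 7 and 8 we take $a_t=\tanh(LZ_t)$, where the $Z_t$ are independent
standard normal variables. Then $\sigma^2=\bE a_t^2=1-O(1/L)$. Define
$$
b_t=-\sigma^{-2}n^{-1/2}\sum_kg_{k,j}a_{t-k}\quad(t\in I_j),\qquad
u=a+b,\qquad z=x(u)-Y,
$$
where $Y=(Y_k)_k$. Notice that $b_t$ depends only on $a_1,\ldots,a_{t-1}$,
and that $b$ is an odd function of $Z$. Call a random vector or matrix $W$
{\bf tame} if $\|W\|_q\lle1$ for every fixed $q$.

{\bf Fact 7.} (a) $\frac12\bE|b|^2\le nM+O(np/B)$.

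(b) $\hat u$, $Db$, $DY$ and $Dz$ are tame, and
$\|b\|_q+\|z-\bE z\|_q\lle p^{1/5}$ for every fixed $q$.

(c) $|\bE z-\bE x(b)|_\infty\lle p$, and $\bE|\hat b(\theta)|^2\lle p$ for
every $\theta$.

{\bf Proof of Fact 7.} Fact 3(c) gives
$(\bE|b|^2)^{1/2}\le\sigma^{-2}\sqrt Q+O(L^C\sqrt n\,p^{0.9})$. Together with
(\ref{value}), this proves (a).

For (b), we may take Jacobians with respect to $a$, since passing to $Z$
costs a factor of at most $L$. If $W$ and $K$ are tame matrices, then so is
$WK$, and
\begin{equation}\label{tame}
R_q(WK)\lle R_q(W)+p.
\end{equation}
Indeed, if $\|K\|_q=O(L^C)$ for every $q$, take $T=L^{C+1}$ and a large fixed
$m$ in (\ref{prod}).

Define matrices by
$$
(K_j)_{t,k}=\sigma^{-2}n^{-1/2}a_{t-k}1_{t\in I_j},\qquad
(T_j)_{t,i}=\sigma^{-2}n^{-1/2}g_{t-i,j}1_{t\in I_j},
$$
and $E_j=J_aK_j-\diag(\tau_j)$. Differentiating, we find
\begin{gather*}
Dg_j=\sum_i\diag(\partial_ig_j)DX_i,\qquad Db=-\sum_j(K_jDg_j+T_j),\\
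Dz=J_b(I+Db)-\sum_jJ_aT_j-\sum_jE_jDg_j .
\end{gather*}
The matrices $J_a$, $K_j$ and $DX_i$ are tame, and $\|T_j\|_q\lle p^{0.45}$
by Fact 3(b). So $Dg_j$, $DY$ and $Db$ are tame. Applying (\ref{GP}) to
$\hat b$ shows that $\hat b$ is tame. Hence so are $\hat u$, $J_b$ and $Dz$.

The rows of $K_j\diag(\partial_ig_j)$ have length $\lle(\Omega/n)^{1/2}$. By
(\ref{tame}) and (\ref{GP}), we get $\|b\|_q\lle p^{0.45}$, and therefore
$R_q(J_b)\lle p^{0.45}$. Next,
$$
(E_j)_{k,l}=\frac1{\sigma^2n}\sum_{t\in I_j}(a_{t-k}+a_{t+k})a_{t-l}
-\tau_{k,j}1_{k=l}.
$$
This entry has mean zero, and by Azuma's inequality it is $O(n^{-1/2})$ in
every $L^q$. By Cauchy--Schwarz, row $k$ of $E_j\diag(\partial_ig_j)$ has
length $\lle(\Omega\sum_l(E_j)_{k,l}^4)^{1/4}$, which is $\lle p^{0.225}$ in
every $L^q$. So $R_q(Dz)\lle p^{1/5}$ by (\ref{tame}), and (\ref{GP})
completes the proof of (b).

For (c), we have $\bE z-\bE x(b)=\bE J_ab$, and $\bE b_ta_{t+k}=0$. Also
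$\bE[g_{k,j}a_{t-k}^2]=0$ by symmetry. For $l\ne k$, we may replace $g_{l,j}$
by $\Delta_{t-l}\Delta_{t-k}g_{l,j}$ in $\bE[g_{l,j}a_{t-l}a_{t-k}]$. By
(\ref{der}), this expectation is $\lle p/n$ if $k\ne2l$, and
$\lle p/\sqrt n$ if $k=2l$. Hence $\bE b_ta_{t-k}\lle p/\sqrt n$, which gives
the first claim.

For the second claim, let $|\zeta|=1$, and let $j(t)$ be the index of the
block containing $t$. Then
$$
\sum_t\zeta^tb_t=-\sigma^{-2}n^{-1/2}\sum_ia_iG_i,\qquad
G_i=\sum_{k\le n-i}\zeta^{i+k}g_{k,j(i+k)} .
$$
We have
$\partial G_i/\partial a_l=n^{-1/2}\sum_k(\phi_ka_{l-k}+\phi'_ka_{l+k})$ with
$\phi$ and $\phi'$ admissible. So Fact 3 and (\ref{der}) give
$\|\Delta_lG_i\|_2\lle\sqrt p$. Since $\bE G_i=0$, the Efron--Stein
inequality gives $\|G_i\|_2^2\le\sum_l\|\Delta_lG_i\|_2^2\lle np$. Fact 2 now
shows that $\|\sum a_iG_i\|_2\lle n\sqrt p$, as required.

\medskip
{\bf Fact 8.} $H\le nM+O(npB^{-1/4})$.

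{\bf Proof of Fact 8.} For a random sign vector $A$, let $\KL(A)$ be its
relative entropy with respect to the uniform distribution. Let $h_2$ be the
binary entropy function. If $A$ lies in a set with probability at least
$1-\theta\ge\frac12$, then by the data processing inequality, that set has
density at least
\begin{equation}\label{count}
\exp\Big(-\frac{\KL(A)+h_2(\theta)}{1-\theta}\Big).
\end{equation}

{\it Step 1: a distribution with the right entropy.} Let $A^\circ$ be a
rounding of $v^\circ=(1-1/L)(a+\clip_{1/L}b)$. Given the first $t-1$ entries
of $a$ and $A^\circ$, the mean of $A^\circ_t$ is
$m_t=(1-1/L)\clip_{1/L}b_t$. A sign with this mean has relative entropy at
most $m_t^2/(2-2m_t^2)\le b_t^2/2$. Since conditioning reduces entropy,
Fact 7(a) gives
\begin{equation}\label{ent}
\KL(A^\circ)\le nM+O(np/B).
\end{equation}

{\it Step 2: the case $p<n^{-3/4}$.} Here
$|\bE x(b)|_\infty\le\bE|b|^2/\sqrt n=O(p^{1/3})$. So by Fact 7, $\|z\|_q$
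and $\|b\|_q$ are $O(L^{-2})$ for every fixed $q$. Since $n\le p^{-4/3}$,
with probability $1-O(p^3)$ we have
$$
|b|_\infty,|z|_\infty\le1/L,\qquad|Y|_\infty\le\lam+B^{-1/2},\qquad
\sum_{t\le n}(1-a_t^2)=O(n/L).
$$
These follow from Markov's inequality with large $q$, from
$\bE e^{V(Y_k)}=O(1)$, and from the Chernoff bound, respectively. Condition
on such an $a$. Then $x(v^\circ)=(1-1/L)^2(Y+z)$, and
$$
x(A^\circ)_k-x(v^\circ)_k
=n^{-1/2}\sum_t(A^\circ_t-v^\circ_t)(A^\circ_{t-k}+v^\circ_{t+k}).
$$
This is a martingale with increments $O(n^{-1/2})$ and total conditional
variance $O(1/L)$. By Bernstein's inequality for martingales, it exceeds
$L^{-1/4}$ in absolute value with probability $O(p^5)$. Therefore
$\mu(A^\circ)\le(\lam+B^{-1/4})\sqrt n$ with probability $1-O(p^3)$. By
(\ref{count}) and (\ref{ent}), the following holds with $n_*=n$, for $A$
uniform in $\cB_{n_*}$:
\begin{equation}\label{goal}
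-\log\bP\big[\mu(A)\le(\lam+B^{-1/4})\sqrt n\big]\le nM+O(npB^{-1/4}).
\end{equation}

In Steps 3 and 4 we prove (\ref{goal}) when $p\ge(2n)^{-3/4}$, for every
integer $n_*$ with $4n/L\le n_*-n\le8n/L$. Put
$$
\beta_0=p^{4/5},\qquad\beta_{i+1}=\beta_i^2,\qquad
\rho_i=\beta_i^{1/40},\qquad h_i=\lceil\rho_in\rceil,
$$
and let $\ell$ be the first index with $\beta_\ell\le P^{-1/2}$. Then
$\sum_{i<\ell}h_i\le n/L$. So there is an interval $I$ of
$n_*-\sum_{i<\ell}h_i$ integers that contains all the integers in
$[1-n/L,n+n/L]$.

{\it Step 3: a starting vector.} We construct a random sign vector $A_0$ on
$I$ such that $\hat A_0$ is tame and
\begin{equation}\label{start}
\KL(A_0)\le nM+O(np/B),\qquad
\bE\big(N_{\beta_0}(x(A_0))-\lam\big)_+=O(B^{-1/2}).
\end{equation}

Fix an integer $r_1$ with $B^{-r_1/2}\le\beta_0$, and let $q_1$ be the
corresponding moment order in Fact 6. Apply Fact 5 to $b$, with $\eta=1/(3L)$
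and a large fixed $r\ge2q_1$, to obtain $\xi$. Let $\chi$ equal 1 on $[1,n]$
and fall linearly to 0 over a distance $n/L$ on each side. Put $d=\chi\xi$,
so that $b-d=\chi(b-\xi)$. By Fact 5 and (\ref{mult}), if $r$ is large enough
then
$$
|\hat d|_\infty\le p^3,\qquad\|Dd\|_{2q_1}\le p^3,\qquad
\bP\big[|b-d|_\infty>1/L\big]\le p^3 .
$$
Let $v=(1-1/L)(u-d)$ if $|b-d|_\infty\le1/L$, and let $v=0$ otherwise. Then
$v\in[-1,1]^I$. Let $A_0$ be a rounding of $v$. Both $\hat v$ and $\hat A_0$
are tame.

We have $\sum_t|d_t|\le Pp^3$, and
$\bE\sum_t|b_t-\clip_{1/L}b_t|=O(np^3)$ by Fact 7(b). So
$\bE\sum_t|v_t-v^\circ_t|=O(np^3)$. Extend $A^\circ$ to $I$ by independent
uniform signs. It can then be coupled with $A_0$ so that they differ in
$O(np^3)$ places on average. Their entropies thus differ by at most
$2n\,h_2(O(p^3))=O(np^2)$, and (\ref{ent}) gives the first part of
(\ref{start}).

For the second part, consider
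$$
f=x(u-d)-\clip_\lam Y=z+(Y-\clip_\lam Y)+\big(x(u-d)-x(u)\big).
$$
The middle term has mean zero, and its norm $\|\cdot\|_{q_1}$ is $O(1/B)$ by
Fact~1. The last term has Jacobian $-J_dDu-J_{u-d}Dd$, whose norm
$\|\cdot\|_{q_1}$ is $\lle p^3$. With (\ref{GP}) and Fact 7(b), this gives
$\|f-\bE f\|_{q_1}=O(1/B)$ and $\|Df\|_{q_1}\lle1$. So Fact 6(a), with
$\eta=B^{-1/2}$, gives $\bE N_{\beta_0}(f-\bE f)=O(B^{-1/2})$.

By Fact 7(c), $\bE f$ differs by $\lle p$ in each coordinate from an even
function whose Fourier transform is
$2\bE(|\hat b|^2+|\hat u-\hat d|^2-|\hat u|^2)\lle p$. Hence
$N_{\beta_0}(\bE f)\lle p^{1/5}$. Also
$N_{\beta_0}(x(v))\le\lam+N_{\beta_0}(f)$. Finally,
$\bE\sum_{t\in I}(1-v_t^2)=O(n/L)$, so Fact 6(b) gives
$\bE N_{\beta_0}(x(A_0)-x(v))=O(B^{-1/2})$. This proves (\ref{start}).

{\it Step 4: removing the error.} For $i<\ell$ we construct $A_{i+1}$ from
$A_i$. We drop the subscript $i$ from $\beta$, $\rho$ and $h$. Extend the
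interval carrying $A_i$ by $h$ places, pad $A_i$ with zeros, and let $n'$ be
the new length. If $N_\beta(x(A_i))\le2\lam$, let $\xi$ attain the minimum
defining this norm. Otherwise let $\xi=0$. For $|k|\le2n$ put
$$
y_k=-\frac{e(1-\rho)^2\sqrt n}{\rho^2}\cdot\frac{\xi_k}{\max(n'-|k|,h)} .
$$
By (\ref{mult}), the circulant matrix $(y_{t-t'})$ has operator norm
$O(\lam\beta\rho^{-4})=O(\lam\beta^{0.9})$. This also bounds the Euclidean
norm of $y$. Let $R$ be the symmetric circulant matrix with zero diagonal and
other entries $\arsinh y_{t-t'}$. Since $\arsinh y_k=y_k+O(|y_k|^3)$, it too
has operator norm $O(\lam\beta^{0.9})$.

Given $A_i$, let $Z'$ be a centered Gaussian vector whose covariance is the
identity plus $R$. On the extended interval, let $A_{i+1}$ be a rounding of
$$
v=(1-\rho)A_i+\rho\,(\sin Z'_t)_t .
$$
If $A_i$ were uniform and $Z'$ were an independent standard Gaussian vector,
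then $A_{i+1}$ would be uniform. Given $A_i$, the relative entropy of $Z'$
with respect to the standard Gaussian law is $O(\operatorname{tr}R^2)$. So
the chain rule and the data processing inequality give
\begin{equation}\label{entstep}
\KL(A_{i+1})\le\KL(A_i)+O(n\lam^2\beta^{1.8}).
\end{equation}

Given $A_i$, we have $\bE\sin Z'_t=0$ and
$\bE[\sin Z'_t\sin Z'_{t-k}]=e^{-1}\sinh R_{t,t-k}=y_k/e$ for $1\le k<2n$.
Put $\chi_k=(n'-k)_+/\max(n'-k,h)$. This lies in $[0,1]$ and equals 1
whenever $x(A_i)_k\ne0$. It follows that $\bar x=\bE[x(v)\mid A_i]$ satisfies
$$
\bar x_k=(1-\rho)^2\chi_k\big(x(A_i)_k-\xi_k\big).
$$
Thus, whenever $N_\beta(x(A_i))\le2\lam$, we have
\begin{equation}\label{step}
N_{\beta^2}(x(A_{i+1}))\le N_\beta(x(A_i))+\eps_i,\qquad
\eps_i=N_{\beta^2}\big(x(A_{i+1})-\bar x\big).
\end{equation}

To estimate $\eps_i$, condition on $A_i$, and write $Z'$ as a linear image of
a standard Gaussian vector under a map of norm $O(1)$. By (\ref{GP}), we have
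$\|\hat v\|_q\le|\hat A_i|_q+O(1)$, and the same bound holds for
$\hat A_{i+1}$. The Jacobian of $x(v)$ is $\rho J_v$ times a matrix of
operator norm $O(1)$. So its rows have length $O(\rho)$, and its norm
$\|\cdot\|_q$ is $O(|\hat A_i|_q+1)$. Also $\sum(1-v_t^2)=O(\rho n)$. Apply
both parts of Fact 6 with $r=400$ and $\eta=\beta^{1/200}$, noting that
$\sqrt\rho\le\eta^2$. Removing the conditioning, we get
$$
\bE\eps_i=O\big(\beta_i^{1/200}+\beta_i^2(\|\hat A_0\|_q+i+1)\big),
\qquad\text{so}\qquad\sum_{i<\ell}\bE\eps_i=O(B^{-1/2}).
$$

By (\ref{start}) and Markov's inequality,
$N_{\beta_0}(x(A_0))+\sum\eps_i\le\lam+B^{-1/4}$ with probability
$1-O(B^{-1/4})$. On this event (\ref{step}) applies at every step, and
$$
\mu(A_\ell)/\sqrt n=N_{\beta_\ell}(x(A_\ell))\le\lam+B^{-1/4}.
$$
The sequence $A_\ell$ has length $n_*$, and $\KL(A_\ell)\le nM+O(np/B)$ by
(\ref{start}) and (\ref{entstep}). Since $np/B\ge1$ in this case,
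(\ref{count}) gives (\ref{goal}).

{\it Step 5: adjusting the parameters.} Suppose we are given a length $n_*$
and a level $\lam_*$ satisfying (\ref{range}). By continuity, choose $\lam$
so that $\lam+B^{-1/4}=\lam_*$, where $p$, $B$ and $L$ are defined from
$\lam$. Then $e^{-\lam_*^2/2}\le p\le2e^{-\lam_*^2/2}$. Take $n=n_*$ if
$p<n_*^{-3/4}$, and $n=n_*-\lceil5n_*/L\rceil$ otherwise. In both cases
(\ref{range}) holds for $n$ and $p$, and we have proved (\ref{goal}). Since
$n\le n_*$ and $M(\lam)\le M(\lam_*)+pB^{-1/4}$, the fact follows for $n_*$
and $\lam_*$.

\medskip
{\bf Proof of Proposition 1:}

It is enough to show that $H=\Lambda(1+O(p^c))$ for some constant $c>0$, since
we can then decrease $\delta$ and increase $\psi_0$. If $p\ge n^{-11/10}$,
this follows from Facts 4 and 8, together with (\ref{M}) and (\ref{LM}).

Suppose instead that $p<n^{-11/10}$ and $\psi\le\delta n$. Here we use
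Bonferroni's inequality, as in \cite{Sch14}. For $k\ne l$, write
$c_k+c_l=a^TTa$ with $T$ symmetric. Then $T$ has nonnegative entries, zero
diagonal, operator norm at most 2, and $\operatorname{tr}T^2\le n$. Every
mixed moment of independent signs is nonnegative, and is at most the
corresponding moment of a standard Gaussian vector $Z$. So for small
$\theta>0$, expanding the exponential gives
$$
\bE e^{\theta(\pm c_k\pm c_l)}\le\bE e^{\theta Z^TTZ}
=\det(I-2\theta T)^{-1/2}\le e^{\theta^2n(1+O(\theta))}.
$$
Take $\theta=\lam/\sqrt n\le\sqrt{2\delta}$. For small $\delta$, Markov's
inequality gives
$$
\bP\big[|c_k|>\lam\sqrt n\text{ and }|c_l|>\lam\sqrt n\big]\le4p^{1.99}.
$$
For small $\delta$ and large $\psi$, Stirling's formula gives
$\bP[|S_k|>\lam\sqrt n]\ge p^{1.01}$ when $0.999n\le k<n$. Hence
$np^{1.01}=O(\Lambda)$, and
$$
\bP[\mu(A)>\lam\sqrt n]=\Lambda+O(n^2p^{1.99})
=\Lambda\big(1+O(np^{0.98})\big)=\Lambda\big(1+O(p^{0.07})\big).
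$$
Since $\Lambda\le2np\le2p^{1/11}$, we conclude that
$H=\Lambda(1+O(p^{0.07}))$, as required.

\medskip
{\bf Proof of Corollary 2:}

For large $n$ we have $n^{1/5}\le\delta n$. Combine Proposition 1 with
(\ref{M}) and (\ref{LM}). Each relative error is $O(1/\psi)$, and
$\sqrt{8/\pi}\,\lam^{-3}=\pi^{-1/2}\psi^{-3/2}$.

\medskip
{\bf Proof of Corollaries 3 and 4:}

Apply Corollary 2 with $\psi=\alpha\log n$ and with $\psi=\lam^2/2$.

\medskip
We close with a comparison of (\ref{Mercer}) and Corollary 2 at several
levels. The entries are asymptotic values as $n\to\infty$. In the first two
rows, the last column is also asymptotic to the probability bounded in
(\ref{Mercer}). In the other rows, (\ref{Mercer}) gives no information.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
$\psi$ & $2n/(\psi e^\psi)$ & $-\log\bP[\mu(A)\le\sqrt{2n\psi}]$\\ \hline
$2\log n$ & $(n\log n)^{-1}$ & $(8\pi)^{-1/2}n^{-1}(\log n)^{-3/2}$\\
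$\log n-(1-\eps)\log\log n$ & $2(\log n)^{-\eps}$ &
 $\pi^{-1/2}(\log n)^{-1/2-\eps}$\\
$\log n-2\log\log n$ & $2\log n$ & $\pi^{-1/2}(\log n)^{1/2}$\\
$\frac12\log n$ & $4\sqrt n/\log n$ & $(8n/\pi)^{1/2}(\log n)^{-3/2}$
\end{tabular}
\end{center}

\end{document}
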